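\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ubv}{\mathcal{U}_{\mathrm{BV}}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Vxi}{\mathrm{V}_{\xi}}
\newcommand{\xtar}{x_{\mathrm{target}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal Graphon Control: A Short Proof]{Optimal Graphon Control under a Receiver-Variation Bound: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Miller and Su on graphon dynamics steered through the interaction kernel. The interaction function is bounded and Lipschitz, the initial state lies in $L^2$, and the controls are nonnegative, row-stochastic kernels with fixed bounds on their size and on their variation in the receiver label. For a quadratic consensus cost, the theorem gives an optimal control, convergence of the dyadic finite-agent optimal values, and subsequential convergence of optimizers. We derive all three statements from one estimate: up to the error in the initial data, averaging any such control over an $N\times N$ grid changes the state by $O(N^{-1/2})$ in $L^2$, uniformly in the control. The proof needs no compactness theorem for the states, and it also gives an error bound for the optimal values.
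\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A large population on a weighted directed network can be modeled by giving each agent a label in $I=[0,1]$ and a real state $x(t,\xi)$ that obeys
\begin{equation}\label{eqn:dynamics}
    \partial_t x(t,\xi)=\int_I w(t,\xi,\zeta)\,\phi\bigl(x(t,\zeta)-x(t,\xi)\bigr)\,d\zeta,
    \qquad x(0,\cdot)=x_0,
\end{equation}
for $0\le t\le T$. The function $\phi$ is the law of interaction. The row $w(t,\xi,\cdot)$ of the graphon $w$ records how the receiver $\xi$ divides its attention among the senders $\zeta$.

\subsection{Continuum limits and error estimates}

When the kernel and the initial state are step functions, \eqref{eqn:dynamics} is a finite system of differential equations. Medvedev \cite{Medvedev} proved that such systems converge to the continuum equation. The usual error estimate involves the $L^2$ distance from the kernel to its step approximation, so rates come from regularity of the kernel in both labels. Kaliuzhnyi-Verbovetskyi and Medvedev \cite{KVM} express these rates through an $L^2$ modulus of continuity. For the nonlocal $p$-Laplacian, Hafiene, Fadili, and Elmoataz \cite{HFE} obtain the rate $N^{-1/p}$ in $L^p$ for kernels and data of bounded variation.

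\subsection{The control problem}

Miller and Su \cite{MS} take $w$ to be the control and minimize
\begin{equation}\label{eqn:cost}
    J[x,w]:=\int_0^T\Bigl(\Var(x(t))+\beta\|w(t)\|_{L^2(I^2)}^2\Bigr)\,dt
    +\gamma\,|\overline{x}(T)-\xtar|^2 ,
\end{equation}
where $\overline{z}=\int_I z$, $\Var(z)=\int_I|z-\overline{z}|^2$, and the numbers $\beta,\gamma\ge0$ and $\xtar\in\Rbb$ are given. At each time, the rows of $w$ must be probability densities bounded by $\Lambda$, and the $L^2$-valued curve $\xi\mapsto w(t,\xi,\cdot)$ must have variation at most $R$. No regularity is imposed in $t$ or $\zeta$. Minimizing sequences are therefore only known to have weak limits, and the difficulty is to carry such limits through the nonlinear equation.

\subsection{Related work and contribution}

Large-population limits of control problems have been studied by Gao and Caines \cite{GaoCaines} for linear systems on a given graphon, by Fornasier, Lisini, Orrieri, and Savar\'e \cite{FLOS} for exchangeable agents, and by Djete \cite{Djete} for diffusions with controlled interactions.

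For the problem above, existence and convergence are due to Miller and Su \cite[Theorem~4.14]{MS}, and theirs is the only earlier proof we know. They solve the finite problems with Filippov's theorem. They then characterize the variation by translations, propagate a spatial modulus of continuity along the flow, extract convergent states by Arzel\`a--Ascoli and Fr\'echet--Kolmogorov arguments, and identify the limiting equation. The extraction and identification are done once for the network and again for the initial data, and a diagonal argument joins the two limits.

We replace these steps by a uniform approximation estimate, Lemma~\ref{lem:uniform}. The idea is to insert the \emph{finite-agent} trajectory into the continuum equation. That trajectory is a step function, so averaging the kernel in the sender label has no effect on it. Only the averaging in the receiver label leaves an error, and the variation bound controls this error. We obtain the theorem of \cite{MS} in the following form; the full statement is Theorem~\ref{thm:main}.

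\begin{mainresult}
Let $\phi$ be bounded and Lipschitz and let $x_0\in L^2(I)$. Consider \eqref{eqn:dynamics} in integral form, with the cost \eqref{eqn:cost} and the constraints above. For dyadic $M\le N$, start the $N$-agent problem from the average $P_Mx_0$ of $x_0$ over $M$ equal cells.
\begin{enumerate}[(i)]
    \item The continuum and finite-agent problems have optimal pairs.
    \item Their optimal values differ by $O\bigl(\|x_0-P_Mx_0\|_{L^2}+N^{-1/2}\bigr)$.
    \item For any choice of $N=N(M)\ge M$, finite-agent optimal pairs have a subsequence converging to a continuum optimal pair as $M\to\infty$. The controls converge weakly in $L^2$, and the states converge in $L^2(I)$ uniformly in time.
\end{enumerate}
\end{mainresult}

The error bound, the free choice of $N(M)$, and the uniformity in time go beyond the statement in \cite{MS}. Several ingredients are borrowed, and we include their proofs. From \cite{MS} we keep the observations that the control class is convex and closed and that cell averaging preserves it. As in \cite{MS}, we construct solutions in the weighted norm of Bielecki \cite{Bielecki}. The first step of Lemma~\ref{lem:continuity} is the classical fact that a system driven linearly by finitely many controls depends continuously on them in the weak topology; see Ball, Marsden, and Slemrod \cite{BMS} and Sontag \cite{Sontag}. Regularity in the receiver label alone also underlies the mean-field limits of Kuehn and Xu \cite{KuehnXu}.

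Apart from basic integration and Hilbert space theory, the proof uses only the contraction mapping theorem. Section~\ref{sec:setting} fixes notation and treats the control classes. Section~\ref{sec:finite} constructs solutions and proves the approximation estimate, and Section~\ref{sec:main} deduces the theorem.

\section{Setting and Notations}\label{sec:setting}

Fix $T>0$, $\Lambda\ge2$, and $R>0$. Throughout, $|\phi|\le B$ and $\phi$ is $L$-Lipschitz, where $B,L>0$. Put $Q=[0,T]\times I^2$. An unmarked norm $\|\cdot\|$ is the $L^2$ norm on $I$, $I^2$, or $Q$, according to the domain of the function. Trajectories belong to $X=C([0,T];L^2(I))$, with $\|x\|_X=\max_t\|x(t)\|$. The integers $M$ and $N$ are always powers of $2$.

\subsection{The Graph-Limit Dynamics}

For $z\in L^2(I)$ and $u\in L^2(I^2)$, let
\[
    F(z,u)(\xi):=\int_I u(\xi,\zeta)\,\phi\bigl(z(\zeta)-z(\xi)\bigr)\,d\zeta .
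\]
This expression is linear in $u$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:F-bound}
    \|F(z,u)\|\le B\|u\| .
\end{equation}
If $|u|\le\Lambda$, then $|F(z,u)-F(z',u)|\le\Lambda L\,(\|z-z'\|+|z-z'|)$ pointwise, so
\begin{equation}\label{eqn:F-lip}
    \|F(z,u)-F(z',u)\|\le 2\Lambda L\,\|z-z'\| .
\end{equation}
A \emph{solution} of \eqref{eqn:dynamics} is a curve $x\in X$ with
\[
    x(t)=x_0+\int_0^tF(x(s),w(s))\,ds,\qquad 0\le t\le T.
\]
This is the sense in which the optimal pair of \cite{MS} is shown to solve the equation. That paper writes $x\in C^1$, but for controls that are only measurable in time, the derivative must be understood almost everywhere.

\subsection{Admissible Graphon Controls}

Write $u_\xi=u(\xi,\cdot)$ for the rows of a kernel $u\in L^2(I^2)$.

\begin{definition}\label{def:controls}
The \emph{receiver variation} $\Vxi(u)$ is the essential variation of $\xi\mapsto u_\xi$. That is, it is the least $r\in[0,\infty]$ for which some set $D\subset I$ of full measure satisfies
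\begin{equation}\label{eqn:partition}
    \sum_{k=1}^m\|u_{\xi_k}-u_{\xi_{k-1}}\|\le r
    \qquad\text{for all }\xi_0<\dots<\xi_m\text{ in }D .
\end{equation}
We denote by $\Ubv$ the set of kernels with $0\le u\le\Lambda$ a.e., $\int_Iu_\xi=1$ for a.e.\ $\xi$, and $\Vxi(u)\le R$. The class of controls is
\[
    \Wcal:=\{w\in L^2(Q): w(t)\in\Ubv\text{ for a.e.\ }t\}=L^\infty([0,T];\Ubv).
\]
\end{definition}

The least $r$ exists because countable intersections preserve full measure. A set of full measure on which \eqref{eqn:partition} holds with $r=R$ will be called \emph{good} for $u$.

\begin{remark}
In \cite{MS} the essential variation is computed on the precise representative, which gives the same number. Indeed, that representative equals $u_\xi$ a.e., so its variation is at least $\Vxi(u)$. Conversely, if \eqref{eqn:partition} holds with $r<\infty$, the rows have one-sided limits along $D$, and the precise representative is their mean (at an endpoint, the single limit). The bound \eqref{eqn:partition} survives both the limits and the mean.
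\end{remark}

Lemma~\ref{lem:picard} below gives a unique solution $S(w;x_0)$ for each $w\in\Wcal$ and $x_0\in L^2(I)$. We set
\[
    \Jcal(w;x_0):=J[S(w;x_0),w],\qquad A_\infty(x_0):=\inf_{w\in\Wcal}\Jcal(w;x_0).
\]

\subsection{The Finite Agent System}

Divide $I$ into the cells $I_i=[\frac{i-1}{N},\frac iN)$, $1\le i\le N$. An \emph{$N$-histogram} is a function that is constant on each $I_i$, or a kernel that is constant on each $I_i\times I_j$. In both cases $P_N$ denotes cell averaging, which is the orthogonal projection onto $N$-histograms. It acts on controls at each time separately. The histogram spaces increase with $N$ and have dense union, so $P_Nz\to z$ for every $z\in L^2(I)$.

Let $z$ and $u$ be $N$-histograms with values $z_i$ and $u_{ij}$. Then $F(z,u)$ is the $N$-histogram with values $\frac1N\sum_ju_{ij}\phi(z_j-z_i)$, which is the $N$-agent vector field. The label integrals in \eqref{eqn:cost} become averages over agents. Moreover, a set of full measure meets every cell, and the sum in \eqref{eqn:partition} is largest when every cell is visited. Hence
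\[
    \Vxi(u)=\sum_{i=1}^{N-1}\Bigl(\frac1N\sum_{j=1}^N|u_{i+1,j}-u_{ij}|^2\Bigr)^{1/2},
\]
which is the discrete variation used in \cite{MS}. For $N\ge M$, the $N$-agent problem of \cite{MS} with datum $P_Mx_0$ is therefore
\[
    A_N(M):=\inf_{w\in\Wcal_N}\Jcal(w;P_Mx_0),\qquad
    \Wcal_N:=\{w\in\Wcal:P_Nw=w\}.
\]
In either problem, an \emph{optimal pair} consists of a minimizing control and its state.

We also need to average in the receiver label alone. Let $E_Nu$ be the kernel whose row at each $\xi\in I_i$ is
\begin{equation}\label{eqn:mean-row}
    m_i:=N\int_{I_i}u_{\xi'}\,d\xi' .
\end{equation}
The corresponding row of $P_Nu$ is $P_Nm_i$. The next lemma contains everything we use about the variation bound.

\begin{lemma}\label{lem:controls}
\leavevmode
\begin{enumerate}[(i)]
    \item \emph{(Averaging.)} If $u\in\Ubv$, then $P_Nu\in\Ubv$ and $\|u-E_Nu\|\le R/\sqrt N$.
    \item \emph{(Compactness.)} The sets $\Wcal$ and $\Wcal_N$ are nonempty and weakly sequentially compact in $L^2(Q)$.
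\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Let $D$ be good for $u$, and choose each $\xi_i$ uniformly at random in $I_i\cap D$. Then $m_i=\mathbb{E}\,u_{\xi_i}$. Since $P_N$ does not increase norms,
\[
    \Vxi(P_Nu)=\sum_{i<N}\|P_N(m_{i+1}-m_i)\|
    \le\mathbb{E}\sum_{i<N}\|u_{\xi_{i+1}}-u_{\xi_i}\|\le R .
\]
Averaging also preserves the pointwise bounds and the row normalization, so $P_Nu\in\Ubv$.

Let $d_i$ be the diameter of $\{u_\xi:\xi\in I_i\cap D\}$ in $L^2(I)$. Taking two points from each cell in \eqref{eqn:partition} shows that $\sum_id_i\le R$. For $\xi\in I_i\cap D$ we have $\|u_\xi-m_i\|\le d_i$, and thus
\[
    \|u-E_Nu\|^2\le\frac1N\sum_{i=1}^Nd_i^2\le\frac{R^2}{N}.
\]

\emph{(ii)} Both sets contain $w\equiv1$. A bounded, closed, convex subset of a Hilbert space is weakly sequentially compact, and $\Wcal_N$ is the intersection of $\Wcal$ with a closed subspace. It therefore suffices to show that the bounded set $\Wcal$ is convex and closed. Convexity follows by applying the triangle inequality in \eqref{eqn:partition} on the intersection of two good sets.

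Suppose $w_n\in\Wcal$ and $w_n\to w$ in $L^2(Q)$. Along a subsequence, $w_n(t,\xi,\cdot)\to w(t,\xi,\cdot)$ in $L^2(I)$ for a.e.\ $(t,\xi)$, so $w$ inherits the pointwise bounds and the row normalization. By Fubini's theorem, for a.e.\ $t$ the rows converge on a set of labels of full measure. Intersect this set with a good set for each $w_n(t)$. On the intersection, every finite sum \eqref{eqn:partition} passes to the limit, so $\Vxi(w(t))\le R$.
\end{proof}

\section{Existence of Solutions: The Finite Agent Approximation}\label{sec:finite}

We begin with Picard's construction, which also bounds the distance between two solutions.

\begin{lemma}\label{lem:picard}
For $w\in\Wcal$ and $x_0\in L^2(I)$, equation \eqref{eqn:dynamics} has a unique solution $S(w;x_0)$. If $w\in\Wcal_N$ and $x_0$ is an $N$-histogram, then the solution is an $N$-histogram at all times. Moreover, if $v\in\Wcal$, $y\in L^2(I)$, and $x=S(v;y)$, then
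\begin{equation}\label{eqn:residual}
    \|S(w;x_0)-x\|_X\le C_0\Bigl(\|x_0-y\|
    +\max_{t\le T}\Bigl\|\int_0^tF\bigl(x(s),w(s)-v(s)\bigr)\,ds\Bigr\|\Bigr),
\end{equation}
where $C_0=2e^{4\Lambda LT}$.
\end{lemma}

\begin{proof}
For $x\in X$, let $\Phi x(t)=x_0+\int_0^tF(x(s),w(s))\,ds$. The integrand is bounded and measurable by \eqref{eqn:F-bound} and \eqref{eqn:F-lip}. Give $X$ the equivalent norm $\|x\|_\lambda=\max_te^{-\lambda t}\|x(t)\|$ with $\lambda=4\Lambda L$. By \eqref{eqn:F-lip},
\[
    \|\Phi x-\Phi x'\|_\lambda
    \le2\Lambda L\,\|x-x'\|_\lambda\max_{t\le T}\int_0^te^{-\lambda(t-s)}\,ds
    \le\tfrac12\|x-x'\|_\lambda .
\]
So $\Phi$ has a unique fixed point $S=S(w;x_0)$. In the histogram case, $\Phi$ preserves the closed subspace of curves of $N$-histograms, which therefore contains $S$.

For any $x\in X$ we have $\|S-x\|_\lambda\le\frac12\|S-x\|_\lambda+\|\Phi x-x\|_\lambda$, and hence $\|S-x\|_X\le C_0\|\Phi x-x\|_X$. When $x=S(v;y)$, linearity of $F$ in the kernel gives
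\[
    \Phi x(t)-x(t)=x_0-y+\int_0^tF\bigl(x(s),w(s)-v(s)\bigr)\,ds ,
\]
and \eqref{eqn:residual} follows.
\end{proof}

The following estimate is the central step.

\begin{lemma}\label{lem:uniform}
For every $w\in\Wcal$, every $x_0\in L^2(I)$, and every $N$-histogram $y$,
\begin{equation}\label{eqn:uniform}
    \|S(w;x_0)-S(P_Nw;y)\|_X\le C_0\Bigl(\|x_0-y\|+\frac{BTR}{\sqrt N}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:controls}(i) we have $P_Nw\in\Wcal_N$, so $x:=S(P_Nw;y)$ is an $N$-histogram at all times. For fixed $s$ and $\xi$, the function $\zeta\mapsto\phi(x(s,\zeta)-x(s,\xi))$ is then an $N$-histogram as well. Its inner product with a mean row $m_i$ of $w(s)$, as in \eqref{eqn:mean-row}, equals its inner product with $P_Nm_i$. In other words,
\[
    F\bigl(x(s),P_Nw(s)\bigr)=F\bigl(x(s),E_Nw(s)\bigr).
\]
By \eqref{eqn:F-bound} and Lemma~\ref{lem:controls}(i), for a.e.\ $s$,
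\[
    \bigl\|F\bigl(x(s),w(s)-P_Nw(s)\bigr)\bigr\|\le B\,\|w(s)-E_Nw(s)\|\le\frac{BR}{\sqrt N}.
\]
Now apply \eqref{eqn:residual} with $v=P_Nw$.
\end{proof}

\begin{remark}
A stability bound in terms of $\|w-P_Nw\|$, such as \cite[Lemma~4.11]{MS}, does not give \eqref{eqn:uniform}, because this distance is not uniformly small on $\Wcal$. For example, $u(\xi,\zeta)=1+\sin(2\pi N\zeta)$ lies in $\Ubv$ and has $\|u-P_Nu\|=1/\sqrt2$, whereas $E_Nu=u$.
\end{remark}

\section{Optimal Graphon Control for Infinite Agents}\label{sec:main}

By Lemma~\ref{lem:uniform}, the solution map is a uniform limit of finite-agent solution maps. It therefore inherits their continuity under weak convergence of the controls.

\begin{lemma}\label{lem:continuity}
Let $x_0\in L^2(I)$ and $w_n,w\in\Wcal$. If $w_n\rightharpoonup w$ in $L^2(Q)$, then $S(w_n;x_0)\to S(w;x_0)$ in $X$.
\end{lemma}

\begin{proof}
Fix $N$, put $x=S(P_Nw;P_Nx_0)$, and consider
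\[
    r_n(t):=\int_0^tF\bigl(x(s),P_N(w_n-w)(s)\bigr)\,ds .
\]
For each $t$, this is the image of $w_n-w$ under a fixed bounded linear map from $L^2(Q)$ to the finite-dimensional space of $N$-histograms. Hence $\|r_n(t)\|\to0$. The convergence is uniform in $t$, since every $r_n$ is $B\Lambda$-Lipschitz by \eqref{eqn:F-bound}. Thus \eqref{eqn:residual} gives $S(P_Nw_n;P_Nx_0)\to x$ in $X$.

Applying Lemma~\ref{lem:uniform} to $w_n$ and to $w$, we conclude that
\[
    \limsup_{n\to\infty}\|S(w_n;x_0)-S(w;x_0)\|_X
    \le2C_0\Bigl(\|x_0-P_Nx_0\|+\frac{BTR}{\sqrt N}\Bigr).
\]
The right side tends to zero as $N\to\infty$.
\end{proof}

We can now prove the main theorem, which contains \cite[Theorem~4.14]{MS}.

\begin{theorem}\label{thm:main}
Let $\phi$ be bounded and Lipschitz and let $x_0\in L^2(I)$. For the cost \eqref{eqn:cost} and the problems of Section~\ref{sec:setting}, with $M\le N$ dyadic, the following hold.
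\begin{enumerate}[(i)]
    \item \emph{(Existence.)} The infima $A_\infty(x_0)$ and $A_N(M)$ are attained.
    \item \emph{(Optimal values.)} There is a constant $C$, depending only on $T$, $\Lambda$, $\phi$, $\gamma$, $\xtar$, and $\|x_0\|$, such that
    \begin{equation}\label{eqn:rate}
        |A_N(M)-A_\infty(x_0)|\le C\varepsilon_{M,N},
        \qquad \varepsilon_{M,N}:=\|x_0-P_Mx_0\|+\frac{R}{\sqrt N}.
    \end{equation}
    For fixed $M$, the sequence $A_N(M)$ is non-increasing with limit $A_\infty(P_Mx_0)$, and
    \[
        \lim_{M\to\infty}\,\lim_{N\to\infty}A_N(M)=A_\infty(x_0).
    \]
    \item \emph{(Optimal pairs.)} For each $M$, choose any dyadic $N(M)\ge M$ and any optimal pair $(x^M,w^M)$ for $A_{N(M)}(M)$. Then there is an optimal pair $(x^\star,w^\star)$ for $A_\infty(x_0)$ such that, along a subsequence of $M\to\infty$,
    \[
        w^M\rightharpoonup w^\star\ \text{ in }L^2(Q),\qquad
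        x^M\to x^\star\ \text{ in }X,\qquad
        J[x^M,w^M]\to J[x^\star,w^\star].
    \]
    In particular, the states converge strongly in $L^2([0,T]\times I)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $J[x,w]=G(x)+\beta\|w\|^2$, where
\[
    G(x):=\int_0^T\|x(t)-\overline{x}(t)\|^2\,dt+\gamma\,|\overline{x}(T)-\xtar|^2 .
\]
Each term of $G$ is the squared norm of a continuous affine function of $x\in X$, so $G$ is Lipschitz on bounded subsets of $X$.

\emph{(i)} By Lemma~\ref{lem:continuity} and the weak lower semicontinuity of the norm, $\Jcal(\,\cdot\,;y)$ is weakly sequentially lower semicontinuous on $\Wcal$ for every $y\in L^2(I)$. By Lemma~\ref{lem:controls}(ii), every minimizing sequence in $\Wcal$, or in $\Wcal_N$, then has a subsequence converging weakly to a minimizer in the same class.

\emph{(ii)} The rows of a control are probability densities, so $|F|\le B$ along every solution. All solutions starting from $x_0$ or $P_Mx_0$ thus lie in the ball of radius $\|x_0\|+BT$ in $X$. Since $G$ is Lipschitz on this ball and $P_Mx_0$ is an $N$-histogram, Lemma~\ref{lem:uniform} gives a constant $C$ as in the statement with
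\begin{equation}\label{eqn:G-close}
    \bigl|G(S(w;x_0))-G(S(P_Nw;P_Mx_0))\bigr|\le C\varepsilon_{M,N}
    \qquad\text{for all }w\in\Wcal .
\end{equation}
Let $w\in\Wcal$ attain $A_\infty(x_0)$ and let $v\in\Wcal_N$ attain $A_N(M)$. We have $P_Nv=v$, $P_Nw\in\Wcal_N$, and $\|P_Nw\|\le\|w\|$. Using \eqref{eqn:G-close} first for $v$ and then for $w$, we obtain
\begin{equation}\label{eqn:chain}
\begin{aligned}
    A_\infty(x_0)\le\Jcal(v;x_0)
    &\le A_N(M)+C\varepsilon_{M,N}\\
    &\le\Jcal(P_Nw;P_Mx_0)+C\varepsilon_{M,N}
    \le A_\infty(x_0)+2C\varepsilon_{M,N}.
\end{aligned}
\end{equation}
This proves \eqref{eqn:rate}. The sequence $A_N(M)$ is non-increasing because $\Wcal_N\subset\Wcal_{2N}$. Its limit is $A_\infty(P_Mx_0)$, by \eqref{eqn:rate} with $P_Mx_0$ in place of $x_0$. Letting $N\to\infty$ and then $M\to\infty$ in \eqref{eqn:rate} gives the iterated limit.

\emph{(iii)} Since $\varepsilon_{M,N(M)}\to0$, the chain \eqref{eqn:chain} with $v=w^M$ shows that $(w^M)$ is a minimizing sequence for $\Jcal(\,\cdot\,;x_0)$ on $\Wcal$. By the proof of (i), a subsequence converges weakly to a minimizer $w^\star$. Put $x^\star=S(w^\star;x_0)$. Along this subsequence,
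\[
    \|x^M-x^\star\|_X\le\|S(w^M;P_Mx_0)-S(w^M;x_0)\|_X+\|S(w^M;x_0)-S(w^\star;x_0)\|_X .
\]
The first term tends to zero by Lemma~\ref{lem:uniform}, because $P_{N(M)}w^M=w^M$. The second tends to zero by Lemma~\ref{lem:continuity}. Finally, \eqref{eqn:rate} gives
\[
    J[x^M,w^M]=A_{N(M)}(M)\longrightarrow A_\infty(x_0)=J[x^\star,w^\star]. \qedhere
\]
\end{proof}

\begin{remark}
If $\beta>0$, the controls in (iii) converge strongly in $L^2(Q)$ along the same subsequence. Indeed, $J[x^M,w^M]\to J[x^\star,w^\star]$ and $G(x^M)\to G(x^\star)$ force $\|w^M\|\to\|w^\star\|$. In a Hilbert space, weak convergence together with convergence of the norms implies strong convergence.
\end{remark}

\end{document}
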